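# HIGH-DIMENSIONAL EXPANSIONS OF MULTIVARIATE BAYESIAN BOOTSTRAP DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian bootstrap density of $s$ moments of a sample of size $n$ is a multivariate B-spline. It is compared here with an explicit empirical likelihood formula. For all knots, dimensions and interior points, the logarithm of their ratio is bounded by an absolute constant times the sum of the squared leverages. If the leverages are polynomially small and a weighted Lebesgue constant is $n^{o(1)}$, this logarithm has an expansion to all orders.

For samples of arcsine type, the expansion gives the joint density of up to $n^{1-\delta}$ moments, with relative error below any prescribed power of $1/n$, outside a set of negligible posterior probability. It also gives the asymptotic volume of the polytope of tristochastic arrays.

*Key words and phrases.* Bayesian bootstrap, multivariate B-splines, empirical likelihood, volumes of polytopes.

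*AMS 2020 subject classifications.* Primary 62G05, 62E17; secondary 41A15, 52A38.

## 1 Introduction

Under the Bayesian bootstrap (BB) of Rubin (1981), the posterior law of a vector of $s$ means is that of $\sum \Pi_i\mathbf x_i$. Here $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^s$ are observed and $\Pi$ is uniform on the simplex. Gasparini (1994) identified its density $M$ as a multivariate B-spline, with knots $\mathbf x_i=(y_i,\dots,y_i^s)'$ in the case of moments. He proposed an exact recursion for small samples and a normal limit for large ones.

Neither serves when both $n$ and $s$ are large. A value of $M$ is the volume of a polytope, and exact volume computation is #P-hard in general (Dyer and Frieze, 1988). For moments, the normal approximation fails on every sample once $s/\sqrt n\to\infty$ (Proposition 1 below). The present paper asks what the density is in this range.

Let $\mu$ be interior to the convex hull of the knots. Let $\zeta_i/n$ be the empirical likelihood weights of Owen (1990), so that $\zeta>0$ maximizes $\prod\zeta_i$ subject to $\sum\zeta_i=n$ and $\sum\zeta_i\mathbf x_i=n\mu$. Put $d=s+1$, $a_i=(1,(\mathbf x_i-\mu)')'$, $B=\sum\zeta_i^2a_ia_i'$ and

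$$M_0(\mu)=\frac{(n-1)!\,e^n}{n^{n-d}(2\pi)^{d/2}}\;\frac{\prod\zeta_i}{\sqrt{\det B}}.\tag{1}$$

The *hat matrix* $H$ at $\mu$ has entries $h_{ij}=\zeta_i\zeta_j\,a_i'B^{-1}a_j$, and the *leverages* are $\ell_i=h_{ii}$.

Theorem 1 states, with no assumptions, that $|\log(M/M_0)|\le C\sum\ell_i^2$. Theorem 2, the main result, expands $\log(M/M_0)$ to any order in explicit polynomials in the $h_{ij}$. It requires polynomially small leverages and slowly growing weighted row sums of $(|h_{ij}|)$. These conditions are compatible with $s=n^{1-\delta}$ for any $\delta>0$.

The closest earlier work concerns volumes. Formula (1) is the Gaussian formula of Barvinok and Hartigan (2010). They prove it accurate when $d^2(\log n)\max\ell_i\to0$, which forces $d=o(n^{1/3})$; by Theorem 1, $d\max\ell_i\to0$ suffices. Barvinok and Rudelson (2024) prove the unconditional bound $|\log(M/M_0)|\le Cd$, with explicit constants. Theorem 1 refines its order, since $\sum\ell_i^2\le d\max\ell_i$. Canfield and McKay (2009) treat the Birkhoff polytope, where $d$ is about $2\sqrt n$ and one bounded correction is needed.

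Formula (1) is also a saddlepoint approximation. Tang and Reid (2021) and Katsevich (2025) study such approximations in dimensions below $\sqrt n$. Logarithmic expansions of all orders have been obtained for Laplace integrals by Katsevich and Katsevich (2026), and for counting Eulerian orientations by Isaev, McKay and Zhang (2025). The Fourier integral for $M$ oscillates and its factors decay slowly. It is used below only for an upper bound and to identify coefficients. The other estimates are made on positive, log-concave measures.

Section 2 reduces the problem to sums of exponential variables. Sections 3 and 4 contain the two general theorems. Section 5 applies them to moments, and Section 6 to stochastic arrays.

## 2 Multivariate B-splines and sums of exponential variables

Let $v_1,\dots,v_n\in\mathbb R^d$ be the columns of a matrix $V$ with

$$VV'=\sum v_iv_i'=I.\tag{2}$$

Put $H=V'V$ and $\ell_i=|v_i|^2$, so that $\ell_i\le1$ and $\sum\ell_i=d$. For independent standard exponential variables $\xi_i$, the vector $W=\sum(\xi_i-1)v_i$ has mean zero and identity covariance. Its density $f$ is log-concave and continuous in the interior of its support. Define

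$$\rho=(2\pi)^{d/2}f(0),\qquad f(0)=\int_{\mathcal X}e^{-\sum\xi_i}\,d\xi,\qquad \mathcal X=\{\xi>0:V(\xi-\mathbf 1)=0\},\tag{3}$$

where $d\xi$ is Euclidean measure on $\mathcal X$. The following is a form of Theorem 3.6 of Barvinok and Hartigan (2010).

**Lemma 1** *If $v_i=\zeta_iB^{-1/2}a_i$, then $M(\mu)=\rho\,M_0(\mu)$.*

*Proof.* Let $T$ be the density of the image of Lebesgue measure on $\mathbb R_+^n$ under $u\mapsto\sum u_ia_i$. It is homogeneous of degree $n-d$, and $M(\mu)=(n-1)!\,T(1,0)$. The Lagrange conditions give $1/\zeta_i=1+\lambda'(\mathbf x_i-\mu)$ for some $\lambda$. Hence $\sum u_i/\zeta_i=n$ whenever $\sum u_ia_i=(n,0)$.

The density of $\sum\xi_i\zeta_ia_i$ at its mean $(n,0)$ is therefore $e^{-n}n^{n-d}T(1,0)/\prod\zeta_i$. It also equals $f(0)/\sqrt{\det B}$. ∎

The next two sections study $\rho$ for arbitrary vectors satisfying (2). Zero vectors may be discarded. The value of $C$ may change from line to line.

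## 3 A bound valid for all knots

**Theorem 1** *There is an absolute constant $C$ such that (2) implies*
$$|\log\rho|\le C\sum\ell_i^2 .$$

*Proof.* Write $\sigma=\sum\ell_i^2$. The Brascamp–Lieb inequality, in the form of Ball (1989), states that for nonnegative $\psi_i$

$$\int_{\mathbb R^d}\prod\psi_i(v_i't)\,dt\le\prod\Big(\ell_i^{-1/2}\int_{\mathbb R}\psi_i^{1/\ell_i}\Big)^{\ell_i}.\tag{4}$$

*Upper bound.* We follow Ball, and Barvinok and Rudelson, keeping track of the leverages, to show that

$$\sup f\le(2\pi)^{-d/2}e^{C\sigma}.\tag{5}$$

If all $\ell_i\le1/2$, use Fourier inversion and (4) with $\psi_i(u)=(1+u^2)^{-1/2}$. By Laplace's method, the $i$-th parenthesis is at most $\sqrt{2\pi}\,e^{C\ell_i}$, and (5) follows.

Otherwise, say $\ell_1>1/2$. Given $\xi_2,\dots,\xi_n$, the component of $W$ along $v_1$ has density at most $\sqrt2$. Thus $\sup f$ is at most $\sqrt2$ times the maximal density of the projection of $W$ on $v_1^\perp$. The projections of $v_2,\dots,v_n$ satisfy (2) in dimension $d-1$ and have no larger leverages. Since $\sqrt2\le(2\pi)^{-1/2}e^{C\ell_1^2}$ for large $C$, induction on $d$ proves (5).

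*Lower bound.* We use the change of variables underlying the weighted central path of linear programming (Kojima et al., 1991). Lindqvist and Taraldsen (2005) use a related device for conditional simulation.

Put $y_i=1+v_i't$ and $\mathcal T=\{t:y>0\}$. For $u>0$, the function $\sum(u_i\log y_i-y_i)$ is strictly concave on $\mathcal T$ and tends to $-\infty$ at the boundary and at infinity. Its unique critical point is the unique $t$ for which $(u_i/y_i)\in\mathcal X$. Hence $(\xi,t)\mapsto u=(\xi_iy_i)$ is a bijection from $\mathcal X\times\mathcal T$ to the open orthant.

Splitting $\mathbb R^n$ into $\ker V$ and its orthogonal complement shows that the Jacobian is
$$J=\prod y_i\cdot\det\sum(\xi_i/y_i)v_iv_i' .$$
Also $\sum u_i=\sum\xi_i+\sum(y_i-1)$. Integrating $e^{-\sum u_i}$ gives

$$1=f(0)\int_{\mathcal T}e^{\sum(1-y_i)}E_*J\;dt,\tag{6}$$

where $E_*$ refers to the density $e^{-\sum\xi_i}/f(0)$ on $\mathcal X$.

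By the Cauchy–Binet formula, multiplying one $\alpha_i\geq0$ by $\theta\ge1$ multiplies $\det\sum\alpha_iv_iv_i'$ by at most $\theta$. This determinant is increasing in each $\alpha_i$ and is at most $\exp\sum\ell_i(\alpha_i-1)$.

Use the first fact to replace $y_i$ by $\bar y_i=\max(y_i,1/4)$ throughout $J$. Next, for the at most $256\sigma$ indices with $\ell_i>1/16$, replace $\xi_i$ by 1, at the cost of a factor $\max(1,\xi_i)\le2e^{(\xi_i-1)/4}$. The exponential bound then gives

$$J\le e^{C\sigma}\prod\bar y_i\cdot\exp\Big\{\sum\ell_i(1/\bar y_i-1)+\sum\lambda_i(\xi_i-1)\Big\},$$

with $\lambda_i=1/4$ for those indices and $\lambda_i=\ell_i/\bar y_i$ for the others. In both cases $0\le\lambda_i\le\min(1/4,4\ell_i)$.

Now $f(0)E_*e^{2\sum\lambda_i(\xi_i-1)}$ is the product of $\prod e^{-2\lambda_i}/(1-2\lambda_i)\le e^{C\sigma}$ and a value of the density of $\sum\xi_iv_i/(1-2\lambda_i)$. This sum has covariance at least $I$, and after standardization its leverages are at most $4\ell_i$. By (5) and the Cauchy–Schwarz inequality,

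$$E_*e^{\sum\lambda_i(\xi_i-1)}\le e^{C\sigma}\rho^{-1/2}.$$

Insert these bounds in (6) and apply (4). The $i$-th parenthesis is

$$\ell_i^{-1/2}\int_0^\infty(\bar ye^{1-y})^{1/\ell_i}e^{1/\bar y-1}\,dy\le\sqrt{2\pi}\,e^{C\ell_i}.$$

This is again Laplace's method: $\log\bar y+1-y$ has its unique maximum 0 at $y=1$, with second derivative $-1$. We conclude that $1\le e^{C\sigma}\rho^{1/2}$. ∎

The order of the bound is attained. If each of $d$ orthogonal vectors is repeated $k$ times, then $\sigma=d/k$, and Stirling's formula gives $\log\rho\sim-\sigma/12$ as $k\to\infty$.

## 4 The expansion to all orders

Let $\mathcal G_k$ be the set of connected multigraphs, up to isomorphism and with loops allowed, in which all degrees are at least 3 and the edges outnumber the vertices by $k$. Such a graph has at most $2k$ vertices and $3k$ edges. For a graph $\Gamma$ with $e(\Gamma)$ edges, put

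$$\operatorname{val}(\Gamma)=\frac{(-1)^{e(\Gamma)}\prod_a(\deg a-1)!}{|\operatorname{Aut}\Gamma|}\sum_{(i_a)}\ \prod_{\text{edges }ab}h_{i_ai_b},\qquad c_k=\sum_{\Gamma\in\mathcal G_k}\operatorname{val}(\Gamma).\tag{7}$$

Each vertex $a$ carries an unrestricted index $i_a\in\{1,\dots,n\}$. Automorphisms include permutations of parallel edges and reversals of loops. For example,

$$c_1=\tfrac34\sum_i\ell_i^2-\tfrac12\sum_{i,j}\ell_ih_{ij}\ell_j-\tfrac13\sum_{i,j}h_{ij}^3 .$$

For fixed $k$, computing $c_k$ from $H$ takes $O(n^{2k})$ arithmetic operations.

**Definition 1** *Positive numbers $\omega_1,\dots,\omega_n$ and $\Lambda$ control $H$ if, for all $i$,*

$$\ell_i\le\omega_i^2,\qquad\sum_j|h_{ij}|\,\omega_j\le\Lambda\omega_i .\tag{8}$$

Write $\omega=\max\omega_i$. For equal weights, the least $\Lambda$ is the usual Lebesgue constant of the projection $H$. Necessarily $\Lambda\ge1$ and $\omega^2\ge1/n$.

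**Theorem 2** *For every $\delta>0$ and integer $r\ge0$ there are $\eta>0$ and $C$ with the following property. If (2) and (8) hold with $\omega\le n^{-\delta}$ and $\Lambda\le n^\eta$, then*

$$\Big|\log\rho-\sum_{k=1}^rc_k\Big|\le C(\Lambda\omega)^{2r+2}\sum\omega_i^2 .\tag{9}$$

The proof imposes the constraint $W=0$ gradually. For $0\le\tau<1$ put $\beta=\tau/(1-\tau)$. Let $E_\tau$ denote expectation under the log-concave density on $\mathbb R_+^n$ proportional to $\exp(-\sum\xi_i-\beta|W|^2/2)$, and set

$$g(\tau)=\log\big\{(1-\tau)^{-d/2}E_0e^{-\beta|W|^2/2}\big\}.$$

This function runs from $g(0)=0$ to $g(1-)=\log\rho$. It will be shown to be very close to a polynomial of bounded degree, whose coefficients can be read off at $\tau=0$.

Define

$$D=\sum(\xi_i-1)v_iv_i',\qquad K=\tau V'(I+\tau D)^{-1}V,$$

$$b_i=\sum_jK_{ij}\xi_jK_{jj},\qquad \mathcal D_iF=\sum_j\xi_jK_{ij}\partial_jF-b_iF,$$

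where $\partial_j=\partial/\partial\xi_j$. Since $D\ge-I$, we have $0\le K\le\beta I$. Also $\partial_jK_{ab}=-K_{aj}K_{jb}$.

The next lemma is an integration by parts in the manner of Stein and Malliavin. Its use here is modelled on the Schwinger–Dyson method for random matrices (Guionnet, 2019).

**Lemma 2** *If $F$ is smooth, and $F$ and its gradient grow polynomially, then*

$$E_\tau[(\xi_i-1)F-\xi_i\partial_iF]=-E_\tau\mathcal D_i(\xi_iF).\tag{10}$$

*Moreover,*

$$2\tau^2g'(\tau)=E_\tau U,\qquad U=\operatorname{tr}K-\tau d+\sum_i\mathcal D_ib_i .\tag{11}$$

*Proof.* The product of $\xi_jF$ and the density vanishes at $\xi_j=0$, so

$$E_\tau[(\xi_j-1+\beta\xi_jv_j'W)F]=E_\tau[\xi_j\partial_jF].\tag{12}$$

Replace $F$ by $K_{ij}F$ and sum over $j$. Because

$$\sum_jK_{ij}(\xi_j-1+\beta\xi_jv_j'W)=\tau v_i'(I+\tau D)^{-1}\{I+\beta(I+D)\}W=\beta v_i'W,$$

the result is

$$E_\tau[\beta v_i'W\,F]=E_\tau\mathcal D_iF.\tag{13}$$

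Equations (12) and (13) give (10).

Next apply (13) with $F=\beta v_i'W$, and again with $F=b_i$. Since $\beta\sum_{i,j}\xi_jK_{ij}h_{ij}=\beta d-\operatorname{tr}K$, summation over $i$ gives

$$\beta^2E_\tau|W|^2=\beta d-E_\tau\operatorname{tr}K-\sum E_\tau\mathcal D_ib_i .$$

Direct differentiation gives $2\tau^2g'=\tau\beta d-\beta^2E_\tau|W|^2$, and (11) follows. ∎

The matrix $K$ will be replaced by the truncated series

$$K^{(N)}=\sum_{j<N}(-1)^j\tau^{j+1}V'D^jV,\qquad K-K^{(N)}=\tau V'(-\tau D)^N(I+\tau D)^{-1}V.\tag{14}$$

For a polynomial $F$ in $(\tau,\xi)$, let $\|F\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We have $V'D^jV=H(\operatorname{diag}(\xi_i-1)H)^j$ and $|h_{ij}|\le\omega_i\omega_j$. Therefore (8) implies

$$\|K^{(N)}_{ij}\|_1\le(2\Lambda)^N\omega_i\omega_j,\qquad\sum_j\|K^{(N)}_{ij}\|_1\,\omega_j\le(2\Lambda)^N\omega_i .\tag{15}$$

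In the next two lemmas, $\omega\le n^{-\delta}$, $\Lambda\le n^\eta$, $n$ is large, and $\beta\le n^A$ for a fixed $A$. Constants may depend on $A$, but $\eta$ does not. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$, uniformly under these conditions.

We use the lemma of Borell (1974): if $S$ is a seminorm of a log-concave random vector, then $\Pr(S>t\,ES)\le2e^{-t/C}$, with $C$ absolute.

**Lemma 3** *If $\eta$ is small enough in terms of $\delta$, then $E_\tau\xi_i\le2$ for all $i$, and the complement of*

$$\Omega=\{\max\xi_i\le\log^2n,\ \ \|D\|_{\rm op}\le n^{-\delta/4}\}$$

*has negligible probability.*

*Proof.* Fix an integer $p>2/\delta$. The function

$$\Psi(\tau)=\max\Big\{\tfrac12\max_iE_\tau\xi_i,\ \ n^{\delta/2}(E_\tau\operatorname{tr}D^{2p})^{1/(2p)}\Big\}$$

is continuous. If $\Psi(\tau)\le1$, Borell's lemma gives the conclusions. It also shows that $\Omega^c$ contributes negligibly to the expectation of any quantity bounded by a fixed power of $n+\sum\xi_i$. All integrands below are of this kind, since $\|(I+\tau D)^{-1}\|_{\rm op}\le1+\beta$.

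We show that $\Psi(\tau)\le1$ implies $\Psi(\tau)\le3/4$. Take $N=\lceil8/\delta\rceil$ and $\eta\le\delta/(4N)$. On $\Omega$ we have $K_{jj}\le2\omega_j^2$ and $|K_{ij}-K^{(N)}_{ij}|\le2n^{-2}$. By (15),

$$|b_i|\le2\omega^2\log^2n\,\{(2\Lambda\log^2n)^N+1\}.$$

Thus $\xi_i(\ell_i+K_{ii}+|b_i|)\le\varepsilon:=n^{-3\delta/2}$ on $\Omega$.

With $X=\operatorname{diag}(\xi_i)$, equation (10) reads

$$E_\tau[(\xi_i-1)F]=E_\tau\Big[\sum_j(X-XKX)_{ij}\partial_jF+\xi_i(b_i-K_{ii})F\Big].\tag{16}$$

The choice $F=1$ gives $E_\tau\xi_i\le3/2$.

Next let $\Phi=\operatorname{tr}D^{2p}/(2p)$, a convex function of $\xi$. Then $\partial_i\Phi=v_i'D^{2p-1}v_i$ and, by Hölder's inequality,

$$\partial_i^2\Phi=\sum_{j=0}^{2p-2}(v_i'D^jv_i)(v_i'D^{2p-2-j}v_i)\le(2p-1)\,\ell_i\,v_i'D^{2p-2}v_i .$$

Apply (16) with $F=\partial_i\Phi$ and sum over $i$. The left side becomes $z:=E_\tau\operatorname{tr}D^{2p}$. The contribution of $-XKX$ is nonpositive by convexity. Hence, up to negligible terms,

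$$z\le2p\varepsilon\,E_\tau\operatorname{tr}D^{2p-2}\le2p\varepsilon\,n^{1/p}z^{1-1/p}.$$

It follows that $z^{1/(2p)}\le Cn^{1/(2p)-3\delta/4}=o(n^{-\delta/2})$, so $\Psi(\tau)\le3/4$.

At $\tau=0$ we have $K=0$, and the same computation needs only the tail bound for $\max\xi_i$. So $\Psi(0)\le3/4$, and by continuity $\Psi$ never reaches 1. ∎

**Lemma 4** *For each integer $L\ge1$ there are $\eta>0$ and an integer $J_L$, depending only on $\delta$ and $L$, such that some polynomial $Q_L$ of degree at most $J_L$ satisfies*

$$|g(\tau)-Q_L(\tau)|\le C\tau^Ln^{-L}\qquad(\beta\le n^A).$$

*Proof.* Fix $N\ge L+1$ with $\delta N/4\ge L+4$. Take $\eta\le\delta/(2N)$, small enough for Lemma 3. All polynomials below have degrees bounded in terms of $N$.

Every polynomial $F$ can be written as

$$F=E_0F+\sum_i(\xi_i-1-\xi_i\partial_i)F_i,\qquad\sum\|F_i\|_1\le C\|F\|_1,$$

with $F_i$ depending linearly on $F$ and $\tau$ treated as a scalar. For a monomial, this follows by lowering one exponent at a time with the identity $\xi_i^k=k\xi_i^{k-1}+(\xi_i-1-\xi_i\partial_i)\xi_i^{k-1}$.

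Let $\mathcal D_i^{(N)}$ be $\mathcal D_i$ with $K^{(N)}$ in place of $K$, also inside $b_i$. Put $\mathcal RF=-\sum_i\mathcal D_i^{(N)}(\xi_iF_i)$. From (15) and $\sum_j\|\xi_j\partial_jF\|_1\le(\deg F)\|F\|_1$ we get

$$\|\mathcal RF\|_1\le C\Lambda^{2N}\omega^2\|F\|_1\le Cn^{-\delta}\|F\|_1 .\tag{17}$$

Each application of $\mathcal R$ also supplies a factor $\tau$.

By (14), the entries of $K-K^{(N)}$ are at most $2\tau^Nn^{-\delta N/4}$ in absolute value on $\Omega$, where those of $K$ and $K^{(N)}$ are bounded by 2. Off $\Omega$ they are at most $\tau^N(n+\sum\xi_i)^C$. Therefore (10) and Lemma 3 give

$$E_\tau F=E_0F+E_\tau\mathcal RF+O(\tau^Nn^{2-\delta N/4}\|F\|_1).\tag{18}$$

Now carry out the differentiations in $U$. This leaves $O(n^3)$ monomials of bounded degree in $\tau$, $\xi$ and the entries of $K$. Replacing $K$ by $K^{(N)}$ gives a polynomial $U^{(N)}$ and changes the expectation by $O(\tau^Nn^{4-\delta N/4})$.

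The only triple sums in $U$ are $\sum_i b_i^2$ and $\sum_{i,j,k}\xi_j\xi_kK_{ij}K_{ik}K_{jk}^2$. For large $n$, the two bounds in (15) control at least one summation in each by $\Lambda^{4N}\omega^4\le 1$, up to a constant. Hence $\|U^{(N)}\|_1\le Cn^2$.

Apply (18) $N$ times. Bound the last remainder using (17) and $E_\tau|F|\le C\|F\|_1$, which follows from Lemma 3 and Borell's lemma. By (11),

$$2\tau^2g'(\tau)=\sum_{j<N}E_0\mathcal R^jU^{(N)}+O(\tau^Nn^{4-\delta N/4}).$$

The sum is a polynomial in $\tau$ of bounded degree. It is divisible by $\tau^2$, because $g'$ is bounded near zero. Divide by $2\tau^2$ and integrate. ∎

*Proof of Theorem 2.* By Theorem 1 we may assume $n$ large. Take $\eta\le\delta$, so that $\Lambda\omega\le1$.

*Size of the terms.* For $\Gamma\in\mathcal G_k$,

$$|\operatorname{val}(\Gamma)|\le C_k(\Lambda\omega)^{2k}\sum\omega_i^2 .\tag{19}$$

To see this, fix a rooted spanning tree and bound each of the other $k+1$ edges by $\omega_i\omega_j$. Sum out the leaves successively. A leaf with index $j$ carries at least one factor $\omega_j$. Bound any further factors by $\omega$, and use (8) to pass the remaining one to its parent at the cost of $\Lambda$. There are at most $2k-1$ such steps, and the root ends with at least two factors.

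*Coefficients at zero.* Let $Z$ be standard normal in $\mathbb R^d$. Writing $e^{-\beta|W|^2/2}$ as a Fourier transform gives

$$e^{g(\tau)}=E\,\chi(\sqrt\tau Z),\qquad\chi(t)=e^{|t|^2/2}E_0e^{\mathrm it'W}.$$

We have $|\chi(t)|\le e^{|t|^2/2}$, and $\log\chi(t)=\sum_{j\ge3}j^{-1}\sum_i(\mathrm iv_i't)^j$ near zero. For fixed $V$, Taylor's theorem therefore gives an asymptotic series for $e^{g}$ as $\tau\to0$. By Wick's formula it is a sum over multigraphs, with a factor $-\tau h_{ij}$ for each edge. Taking the logarithm retains the connected ones:

$$g(\tau)\sim\sum_\Gamma\operatorname{val}(\Gamma)\,\tau^{e(\Gamma)}.\tag{20}$$

*From zero to one.* Put $L=r+1$ and $A=2L+4$, and enlarge $J_L$ so that $J_L\ge3L$. Apply Lemma 4 with $L$ and with $L'=J_L+1$, using the smaller $\eta$.

The polynomial $Q_L-Q_{L'}$ has bounded degree and is $O(n^{-L})$ on $[0,1/2]$. Its coefficients are therefore $O(n^{-L})$. Since $g-Q_{L'}=O(\tau^{L'})$, the coefficients of $Q_{L'}$ up to order $J_L$ are those of (20). Consequently

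$$g(\tau)=\sum_{e(\Gamma)\le J_L}\operatorname{val}(\Gamma)\,\tau^{e(\Gamma)}+O(n^{-L})\qquad(\beta\le n^A).\tag{21}$$

Now take $\beta=n^A$ and note that $e^{g(\tau)}=(2\pi/\tau)^{d/2}Ef(Z/\sqrt\beta)$. A log-concave density with mean zero and identity covariance satisfies $|\log\{f(w)/f(0)\}|\le7d|w|$ for $|w|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14). The upper bound extends to all $w$ by concavity. Hence

$$g(\tau)-\log\rho=O(n^2\beta^{-1/2})=O(n^{-L}).$$

By (19), replacing $\tau$ by 1 in (21) also costs $O(n^{-L})$.

The sum in (21) includes all of $\mathcal G_1,\dots,\mathcal G_r$. The other graphs are bounded in number and are covered by (19). Finally, $n^{-L}\le\omega^{2r+2}$ and $\sum\omega_i^2\ge1$, which gives (9). ∎

## 5 Bayesian bootstrap densities of many moments

Put $M_r(\mu)=M_0(\mu)\exp(c_1+\dots+c_r)$, with the $c_k$ computed from the hat matrix at $\mu$. It is enough to check (8) at the sample mean $\mathbf m$, where $H$ is the ordinary regression hat matrix.

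**Theorem 3** *Given $\delta>0$ and $r\ge0$, there are $\eta>0$ and $C$ such that the following holds for large $n$. Suppose the hat matrix at $\mathbf m$ satisfies (8) with $\omega\le n^{-\delta}$ and $\Lambda\le n^\eta$. Then*

$$|\log(M/M_r)|\le C(\Lambda\omega)^{2r+2}\sum\omega_i^2$$

*on a set of BB probability at least $1-2n\exp(-n^{\delta/2}/C)$.*

*Proof.* Let $H$ be the hat matrix at $\mathbf m$, and $S$ the sample covariance matrix with divisor $n$. Put $e_i=(\mathbf x_i-\mathbf m)'S^{-1}(\mu-\mathbf m)$, and consider the set

$$\{\mu:|e_i|\le n^{\delta/2}\omega_i\text{ for all }i\}.$$

Under the BB, $e_i$ is centered and log-concave, with variance at most $\ell_i$. Borell's lemma gives the probability bound.

Fix $\mu$ in this set and take $\eta\le\delta/4$. In the norm $\max|z_i|/\omega_i$, the operator $H$ has norm at most $\Lambda$. On the ball of radius $2n^{\delta/2}$ we have $|z_i|\le2n^{-\delta/2}$. Hence the map

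$$z\mapsto-e+H\{z^2/(1+z)\},$$

with operations taken coordinatewise, is a contraction of this ball into itself.

Its fixed point lies in the range of $H$, and $\zeta=1/(1+z)$ satisfies $H(\zeta-\mathbf 1)=e$. Thus $\zeta/n$ is a positive probability vector with mean $\mu$, and $1/\zeta_i$ is affine in $\mathbf x_i$. These are therefore the empirical likelihood weights.

With $\Delta=\operatorname{diag}(\zeta_i)$, the hat matrix at $\mu$ is

$$\Delta\sum_{j\ge0}\{H(I-\Delta^2)\}^jH\Delta .$$

Since $\Lambda\max|1-\zeta_i^2|\to0$, it is controlled by $2\omega_i$ and $2\Lambda$. Apply Lemma 1 and Theorem 2, with $\delta/2$ in place of $\delta$. ∎

Now let the knots be $(Y_i,\dots,Y_i^s)'$, with $Y_i=\cos\Theta_i$ and $\Theta_i$ independent with a common density $p_0$ on $[0,\pi]$. Two cases are considered.

(a) *Arcsine type:* $p_0$ is positive and Lipschitz. Put $\gamma=1$.

(b) *Beta:* $Y_i$ has density proportional to $(1-y)^{a-1}(1+y)^{b-1}$, with $a,b\ge1/2$. Put $\gamma=2\max(a,b)$.

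Case (a) equally describes the first $s$ cosine coefficients of the law of $\Theta$, since these are an invertible affine function of the moments of $Y$.

**Theorem 4** *In case (a) or (b), let $s=s_n$ satisfy $s^\gamma\le n^{1-\delta}$ for some $\delta>0$. For every $r\ge0$ there is $C$ such that, almost surely for all large $n$,*

$$|\log(M/M_r)|\le s\,(s^\gamma/n)^{r+1}(\log n)^C$$

*on a set of BB probability at least $1-\exp(-n^{\delta/7})$.*

*Proof.* Put $u=1$ in case (a), and $u(\theta)=(\theta+1/s)^{1/2-a}(\pi-\theta+1/s)^{1/2-b}$ in case (b). Then $u\ge1/C$, $u^2p_0\le C$ and $su^2\le Cs^\gamma$.

Extend $u$ and the law of $\Theta$ symmetrically to the circle. In the resulting $L^2$ space, let $P_j$ project onto the trigonometric polynomials of degree $j$ orthogonal to those of lower degree. Its kernel satisfies $P_j(\theta,\theta)\le Cu(\theta)^2$ for $j\le s+1$, for the following reasons.

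In case (a), the orthonormal polynomials on the circle are uniformly bounded (Szegő, 1975, Section 12.1). In case (b), the range of $P_j$ is spanned by a Jacobi polynomial in $\cos\theta$ and by $\sin\theta$ times one with both parameters raised by 1. The orthonormal Jacobi polynomial of degree $j\ge1$ and first parameter $\alpha$ is $O((\theta+1/j)^{-\alpha-1/2})$ on $[0,\pi/2]$, with the symmetric bound on $[\pi/2,\pi]$ (Szegő, 1975, Theorem 7.32.2).

The commutator of multiplication by $e^{\mathrm i\theta}$ with $P_0+\dots+P_s$ is $P_{s+1}e^{\mathrm i\theta}P_s-P_se^{\mathrm i\theta}P_{s+1}$. Its kernel is bounded by $Cu(\theta)u(\theta')$. Taking even parts, the reproducing kernel $k$ of the polynomials of degree at most $s$ in $Y$ satisfies

$$|k(\theta,\theta')|\le Cu(\theta)u(\theta')\min(s,|\theta-\theta'|^{-1})\qquad\text{on }[0,\pi]^2.$$

Put $T_{ij}=k(\Theta_i,\Theta_j)/n$ and $\omega_i=C_1u(\Theta_i)\sqrt{s/n}$, with $C_1$ large. Then

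$$\sum_j|T_{ij}|\omega_j\le C\omega_i\sum_jn^{-1}u(\Theta_j)^2\min(s,|\Theta_i-\Theta_j|^{-1}).$$

The terms on the right are $O(n^{-\delta})$, and given $\Theta_i$ their sum has mean $O(\log n)$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for large $n$, $\sum_j|T_{ij}|\omega_j\le C\omega_i\log n$ for all $i$. In the same way, $\sum\omega_i^2\le Cs$.

The nonzero eigenvalues of $T$ are those of the empirical Gram matrix of an orthonormal polynomial basis. That matrix has mean $I$ and is a sum of independent positive semidefinite terms of norm $O(n^{-\delta})$. By the matrix Chernoff inequality (Tropp, 2012), its eigenvalues are within $n^{-\delta/3}$ of 1, except with probability $2n\exp(-n^{\delta/3}/C)$.

On this event $\ell_i\le2T_{ii}\le\omega_i^2$ and, with $N=\lceil6/\delta\rceil$,

$$\Big\|H-\sum_{j<N}(I-T)^jT\Big\|_{\rm op}\le n^{-2}.$$

Since $\omega_i\ge n^{-1/2}/C$, condition (8) holds with $\Lambda=(C\log n)^N$ and $\omega^2\le Cs^\gamma/n$. Apply Theorem 3 with $\delta/3$ in place of $\delta$. ∎

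In case (a), $r$ corrections thus suffice for nearly $n^{(r+1)/(r+2)}$ moments. The normal approximation stops much earlier.

**Proposition 1** *For any distinct observations $y_1,\dots,y_n$, let $s<n$ and $s/\sqrt n\to\infty$. Then the total variation distance between the BB law of the first $s$ moments and the normal law with the same mean and covariance tends to 1.*

*Proof.* Let $\phi_j$ be the polynomials orthonormal for counting measure on the data. The standardized moment vector $R$ has coordinates $R_j=\sqrt{n(n+1)}\sum_i\Pi_i\phi_j(y_i)$, $1\le j\le s$. Its third moments are

$$\kappa_{abc}=\frac{2\sqrt{n(n+1)}}{n+2}\sum_i(\phi_a\phi_b\phi_c)(y_i).$$

For $a,b\le k=\lfloor s/2\rfloor$, the product $\phi_a\phi_b$ has degree at most $s$. By Parseval's identity,

$$\|\kappa\|^2\ge\sum_i\Big(\sum_{a=1}^k\phi_a(y_i)^2\Big)^2-\frac kn\ge\frac{k^2-k}{n}\to\infty .$$

Let $F$ be the cubic Hermite polynomial with coefficient tensor $\kappa/\|\kappa\|$. It has second moment 6 under the standard normal law, whereas $EF(R)=\|\kappa\|$. For cubic polynomials of log-concave vectors, Carbery and Wright (2001) give $\Pr(|F(R)|\le t)\le C(t/E|F(R)|)^{1/3}$. Hence the event $|F|\le\|\kappa\|^{1/2}$ asymptotically separates the two laws. ∎

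## 6 Volumes of polytopes of stochastic arrays

Consider nonnegative arrays with $k$ indices, each running from 1 to $q$, so that $n=q^k$. For $S\subset\{1,\dots,k\}$, let $J_S$ average over the indices in $S$. Fix a nonempty family $\mathcal F$ of nonempty sets $S$. The constraints $J_S\xi=\mathbf 1$, $S\in\mathcal F$, define a polytope of some codimension $d$. Up to normalization, its volume is the BB density, at its mean, of the margins of a table with one observation per cell.

**Theorem 5** *For fixed $k$ and $\mathcal F$, there is a polynomial $Q$ with rational coefficients, computable from (7), such that the Euclidean volume of this polytope is*
$$(2\pi)^{-d/2}\exp\{q^k+Q(q)+O(1/q)\}.$$

*In particular, the nonnegative $q\times q\times q$ arrays with all line sums equal to 1 have Euclidean volume*

$$q^{-(q-1)^3}(2\pi)^{-(3q^2-3q+1)/2}\exp\Big\{q^3+\frac{5q}4-\frac{21}2+O(1/q)\Big\}.\tag{22}$$

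*Proof.* By (3), the volume is $e^n(2\pi)^{-d/2}\rho$, with $H=I-\prod_{S\in\mathcal F}(I-J_S)$. This is a fixed integer combination of the $J_S$ with $S\ne\emptyset$. So (8) holds with $\omega_i^2=C/q$ and $\Lambda=C$, and Theorem 2 with $r=k-1$ has error $O(1/q)$.

Substitute this combination for each edge in (7). In one of the resulting terms, let $E_j$ be the set of edges whose $S$ contains $j$. The sum over vertex indices factors into

$$\prod_{j=1}^kq^{\,\operatorname{comp}(\Gamma\setminus E_j)-|E_j|},\tag{23}$$

where $\operatorname{comp}$ counts connected components. Each coefficient in the expansion is thus a Laurent polynomial in $q$ over the rationals. This proves the first assertion.

For three indices and line sums, $H=I-\prod_{j=1}^3(I-J_{\{j\}})$. Direct calculation gives $H\mathbf 1=\mathbf 1$ and

$$\ell_i=3q^{-1}-3q^{-2}+q^{-3},\qquad\sum_jh_{ij}^3=3q^{-2}+6q^{-3}+O(q^{-4}).$$

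Hence $c_1=5q/4-13/2+O(1/q)$.

The symmetries of $H$ act transitively on the cells. Therefore the index sum in (7), divided by $n$, factors over the blocks of $\Gamma$, with each loop counted as a block. A bridge contributes 1.

For any other block, (23) divided by $n$ equals $q^{-\sum\operatorname{rk}E_j}$, where rk is rank in its cographic matroid. This matroid is connected and has no element of rank zero, and the $E_j$ cover it. So $\sum\operatorname{rk}E_j$ attains its minimum, the cycle rank $\nu$ of the block, only when one $E_j$ is everything and the other two are empty. The block thus contributes $3q^{-\nu}(1+O(1/q))$.

A graph in $\mathcal G_2$ has cycle rank 3. Its index sum is therefore $3^b+O(1/q)$, where $b$ counts the blocks other than bridges. The table lists the fifteen graphs by their edges, with multiplicities as exponents and the prefactor of (7) in brackets.

| $b$ | Graphs | Total |
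|---|---|---|
| 1 | $12^4$ [3/4]; $12^2,13^2,23$ [−3]; $K_4$ [2/3]; $12^2,34^2,13,24$ [1] | −7/12 |
| 2 | $11,12^3$ [4]; $11,12,13,23^2$ [−3]; $12^3,13,33$ [−2]; $12^2,13,23,34,44$ [2] | 1 |
| 3 | $11^3$ [−5/2]; $11,12^2,22$ [9/4]; $11^2,12,22$ [3]; $11,12,13,22,33$ [−3/2]; $11,12^2,23,33$ [−3]; $11,12,23^2,34,44$ [1]; $12,13,14,22,33,44$ [1/3] | −5/12 |

Thus $c_2=-\frac7{12}\cdot3+9-\frac5{12}\cdot27+O(1/q)=-4+O(1/q)$. The polytope has dimension $(q-1)^3$, and scaling it by $1/q$ gives (22). ∎

Two checks are available. The three totals add to zero, as they must because Stirling's series has no term of order $n^{-2}$. For matrices, the same calculation gives $c_1=1/3+O(1/q)$, which is the constant of Canfield and McKay (2009). Formula (22), in which the correction to the Gaussian formula grows exponentially, appears to be new.
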